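Claude

*Autonomous unpublished manuscript*

# WHAT THE CENTRAL PATH OF THE SELF-DUAL EMBEDDING CAN AND CANNOT REVEAL

ABSTRACT

When both homogenizing variables of the self-dual embedding tend to zero, the embedded conic program may have a zero duality gap, have a positive gap, or be weakly infeasible. Luo, Sturm and Zhang bounded its optimal values in terms of the limiting objective values and an indicator $\theta$. We determine how far these bounds can be improved on the central path, when the limits are finite. First, we prove an additional hyperbolic inequality, which implies that a primal and dual feasible program has a gap of at least $(3+2\sqrt2)\theta$. Then we show that no further restriction holds. For every $\theta\ge0$ we construct semidefinite programs that have *one and the same central path*, yet realize *every* pair of optimal values that the inequalities allow. Primal-dual methods with Nesterov–Todd or HKM directions, started at the identity and run in exact arithmetic, generate identical iterates on all of them. For $\theta=0$ all three cases above occur in one family. Hence no function of the entire central path, or of the entire sequence of iterates, can separate any two of these cases in general.

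KEY WORDS. semidefinite programming, self-dual embedding, central path, duality gap, weak infeasibility.

## 1 Introduction

The self-dual embedding of Ye, Todd and Mizuno [16] gives interior point methods a starting point, and lets them either solve a linear program or prove it infeasible. Luo, Sturm and Zhang [4] extended it to conic convex programs without a constraint qualification. In that setting a third outcome appears: the variables $x_0$ and $s_0$, often called $\tau$ and $\kappa$, can both tend to zero. The primal-dual pair then

- is feasible with zero duality gap, but has no complementary solution, or
- is feasible with a positive duality gap, or
- is weakly infeasible.

To separate these cases, [4] introduces an indicator $\theta$, the upper limit of $s_0/x_0$. It vanishes in the first case and is finite in the second. Examples 7–9 of [4] show that the converses fail for certain weakly centered sequences.

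Those examples leave much room for improvement. They use different sequences for different programs, and they concern a single number. One could follow the central path exactly, and examine convergence rates, eigenvalues, or any other feature of the matrix iterates. Nor does the ill-posedness of the programs settle the matter, because a limit of exact iterates may depend discontinuously on the data.

Later work did extract more. De Klerk, Roos and Terlaky [1] studied the central path of the semidefinite embedding. Permenter, Friberg and Andersen [10] showed that its limit supplies facial reduction certificates, with which a new embedding can be set up. Tsuchiya et al. [13] proved that, absent strong infeasibility, the modified objective values of two infeasible interior point methods converge to a value between the primal and dual optima; see also [14]. On the negative side, Pataki [8] and Pataki and Touzov [9] report that solvers fail numerically on programs with gaps and on weakly infeasible programs. We know of no earlier proof that the missing information can be absent from the exact trajectory.

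This paper makes three contributions. First, we strengthen the bounds of [4] for well centered sequences (Theorem 1). Second, we show that on the central path the strengthened bounds are complete. For each finite $\theta$, a single curve is the central path of programs with all the optimal values that Theorem 1 permits (Theorems 2 and 3). The programs have order 6 if $\theta>0$ and order 16 if $\theta=0$, with blocks of order at most two. They also share all iterates of the standard primal-dual methods started at the identity (Definition 4). Third, we show that such coincidences are not isolated. Every semidefinite program with consistent linear equations has a reformulation that these methods cannot distinguish from a formulation of its quadratic penalty relaxation (Theorem 4).

Section 2 recalls the embedding. Section 3 proves the bounds, and Section 4 contains the constructions. Section 5 discusses the scope of the results.

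**Notation.** The inner product is written $x\bullet s$; for symmetric matrices it is $\operatorname{tr}xs$. We let $\operatorname{sym}B=(B+B^{\mathrm T})/2$. For $2\times2$ matrices we use

$$E_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad E_2=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad J=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad \operatorname{adj}\begin{bmatrix}p&a\\a&h\end{bmatrix}=\begin{bmatrix}h&-a\\-a&p\end{bmatrix}.$$

## 2 Terminology and Preliminaries

Let $\mathcal K$ be a pointed closed convex cone with nonempty interior in a Euclidean space $\mathcal E$, and let $\mathcal K^*$ be its dual cone. A *program* $(f,g,\mathcal A)$ consists of $f,g\in\mathcal E$ and a linear subspace $\mathcal A$. It stands for the pair

$$(P)\quad p^*=\inf\{f\bullet x\mid x\in(g+\mathcal A)\cap\mathcal K\},$$

$$(D)\quad d^*=\inf\{g\bullet s\mid s\in(f+\mathcal A^\perp)\cap\mathcal K^*\}.$$

An infeasible problem has value $\infty$. It is *weakly* infeasible if its affine space is at distance zero from its cone. Feasible solutions satisfy

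$$0\le x\bullet s=f\bullet x+g\bullet s-f\bullet g. \tag{1}$$

We call the program *feasible* if both (P) and (D) are. Its *gap* is then $\Gamma:=p^*+d^*-f\bullet g\ge0$.

Fix $\iota\in\operatorname{int}(\mathcal K\cap\mathcal K^*)$. For $w=(x,s,x_0,y_0,s_0,z_0)$ we write

$$\sigma:=x_0-y_0,\qquad u:=x-y_0\iota,\qquad v:=s-y_0\iota .$$

Let $\mathcal L(\mathcal A)$ be the affine space defined by

$$u\in\sigma g+\mathcal A,\qquad v\in\sigma f+\mathcal A^\perp, \tag{2}$$

$$f\bullet u+g\bullet v-\sigma f\bullet g+s_0=y_0, \tag{3}$$

$$\iota\bullet(x+s)+x_0+y_0+s_0+z_0=(1+y_0)(2+\|\iota\|^2). \tag{4}$$

The *embedding* minimizes $y_0$ over $\mathcal L(\mathcal A)\cap(\mathcal K\times\mathcal K^*\times\Re^4_+)$. This is the model (SD2) of [4], whose vector $c$ is the projection of $f$ onto $\mathcal A$ plus that of $g$ onto $\mathcal A^\perp$. A point is *interior* if it lies in the interior of $\mathcal K\times\mathcal K^*\times\Re^4_+$. The point $w^0:=(\iota,\iota,1,1,1,1)$ is feasible and interior.

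Equations (3) and (4) determine $s_0$ and $z_0$ from the other variables, *without reference to $\mathcal A$*. In particular, $\dim\mathcal L(\mathcal A)=\dim\mathcal E+2$. From (2) and (3) we get $u\bullet v=\sigma(y_0-s_0)$. Expanding this and using (4) gives the identity of [4, Lemma 10],

$$x\bullet s+x_0s_0+y_0z_0=(2+\|\iota\|^2)\,y_0\qquad\text{on }\mathcal L(\mathcal A). \tag{5}$$

We omit the index when we speak of sequences.

**Definition 1** *A sequence of feasible points of the embedding is* weakly centered *if $y_0\to0$ and $x_0s_0\ge\omega y_0>0$ for a constant $\omega>0$. It is* undecided *if in addition $x_0+s_0\to0$.*

Weakly centered sequences are bounded, by (4). Along an undecided sequence we have $y_0/x_0\le s_0/\omega\to0$. Hence $\sigma>0$ eventually, and

$$t:=y_0/\sigma\to0 .$$

We put $\hat w:=w/\sigma$. The point $\hat x\in\mathcal K$ is within distance $t\|\iota\|$ of $g+\mathcal A$, and similarly for $\hat s$. So whenever an undecided sequence exists, any infeasibility of (P) or (D) is weak.

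**Definition 2** *A* signature *of an undecided sequence is a finite cluster point $(\pi,\delta,\theta)$ of $(f\bullet\hat x,\ g\bullet\hat s,\ \hat s_0)$.*

When $\hat s_0$ converges, $\theta$ is the indicator of [4]. Weak centrality restricts only the scalar variables. The next notion restricts $x$ and $s$ as well.

**Definition 3** *Let $\gamma\ge0$. A feasible point $w$ is* $\gamma$-centered *if*

$$(x'\bullet s)(x\bullet s')\ge\gamma\,x_0s_0\,(x'\bullet s')\qquad\text{for all }x'\in\mathcal K,\ s'\in\mathcal K^* .$$

Every feasible point is $0$-centered. Central points are $1$-centered, as we now verify.

**Lemma 1** *Let $w$ be feasible and interior.*

- *If $\mathcal K$ is the positive semidefinite cone and $\lambda_{\min}(xs)\ge\gamma x_0s_0$, then $w$ is $\gamma$-centered.*
- *If $F$ is a logarithmically homogeneous self-concordant barrier for $\mathcal K$ and $s=-x_0s_0F'(x)$, then $w$ is $1$-centered.*

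**Proof:**

In the first case, $s\succeq\gamma x_0s_0\,x^{-1}$. Apply the inequality $\operatorname{tr}UV\le\operatorname{tr}U\operatorname{tr}V$ to the positive semidefinite matrices $U=x^{-1/2}x'x^{-1/2}$ and $V=x^{1/2}s'x^{1/2}$. It gives $x'\bullet s'\le(x'\bullet x^{-1})(x\bullet s')$, and the claim follows.

In the second case, let $\|h\|_x=(h\bullet F''(x)h)^{1/2}$. We use two facts from [6, Chapter 2]: $x-h\in\mathcal K$ if $\|h\|_x\le1$, and $\|x'\|_x\le-F'(x)\bullet x'$ if $x'\in\mathcal K$. For $x'\neq0$, they give $x\bullet s'\ge(x'\bullet s')/\|x'\|_x$ and $x'\bullet s\ge x_0s_0\|x'\|_x$ respectively. Multiply these inequalities. □

## 3 Bounds on the Optimal Values

The inequalities $\alpha,\beta\ge0$ below are those of [4, Theorem 6], read along a convergent subsequence, and they come from the same orthogonality argument. The new part is the product inequality and its consequence (7).

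**Theorem 1** *Consider an undecided sequence of $\gamma$-centered points. For a signature $(\pi,\delta,\theta)$, let*

$$\alpha:=p^*-\pi-\theta,\qquad\beta:=d^*-\delta-\theta .$$

*Then $\alpha,\beta\in[0,\infty]$. If the program is feasible, then $(f\bullet\hat x,g\bullet\hat s,\hat s_0)$ is bounded, and every signature satisfies*

$$\Gamma=\theta+\alpha+\beta,\qquad\alpha\beta\ge\gamma\,\theta\,\Gamma, \tag{6}$$

$$\Gamma\ge\left(\sqrt\gamma+\sqrt{1+\gamma}\right)^2\theta. \tag{7}$$

**Proof:**

Dividing (3) by $\sigma$ gives

$$f\bullet\hat x+g\bullet\hat s+\hat s_0=f\bullet g+O(t). \tag{8}$$

Fix a feasible solution $x'$ of (P), if there is one. By (2), $(x'-g)\bullet(\hat s-t\iota-f)=0$. Together with (8), this yields

$$x'\bullet\hat s=f\bullet x'-f\bullet\hat x-\hat s_0+O(t). \tag{9}$$

Likewise, for a fixed feasible solution $s'$ of (D),

$$\hat x\bullet s'=g\bullet s'-g\bullet\hat s-\hat s_0+O(t). \tag{10}$$

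The left-hand sides are nonnegative. Passing to the signature and minimizing over $x'$ or $s'$ proves $\alpha,\beta\ge0$.

Now let the program be feasible. From (1) and (8)–(10),

$$x'\bullet\hat s+\hat x\bullet s'+\hat s_0=x'\bullet s'+O(t).$$

The three terms on the left are nonnegative, hence bounded. By (9) and (10), $f\bullet\hat x$ and $g\bullet\hat s$ are bounded too.

Relation (8) gives $\pi+\delta+\theta=f\bullet g$, which is the equality in (6). Dividing the inequality of Definition 3 by $\sigma^2$, we obtain

$$(x'\bullet\hat s)(\hat x\bullet s')\ge\gamma(1+t)\hat s_0\,(x'\bullet s').$$

In the limit this becomes

$$(f\bullet x'-\pi-\theta)(g\bullet s'-\delta-\theta)\ge\gamma\theta\,(x'\bullet s').$$

Letting $x'$ and $s'$ run through minimizing sequences proves (6).

Finally, suppose $\theta>0$ and put $r=\Gamma/\theta\ge1$. Since $(\alpha+\beta)^2\ge4\alpha\beta$, we have $(r-1)^2\ge4\gamma r$. The two roots of the corresponding equation are positive with product one. So $r$ is at least the larger root, which is (7). □

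On the central path we may take $\gamma=1$. Then $\Gamma\ge(3+2\sqrt2)\theta$ for feasible programs, and $(\alpha,\beta)$ always belongs to

$$\mathcal R_\theta:=\{(\alpha,\beta)\in[0,\infty]^2\mid\alpha=\infty,\ \text{or }\beta=\infty,\ \text{or }\alpha\beta\ge\theta(\theta+\alpha+\beta)\}.$$

We have $\mathcal R_0=[0,\infty]^2$. For $\theta>0$, the finite part of $\mathcal R_\theta$ is bounded by a branch of the hyperbola $(\alpha-\theta)(\beta-\theta)=2\theta^2$.

## 4 Indistinguishable Semidefinite Programs

From here on, $\mathcal E$ is a space of block diagonal symmetric matrices, $\mathcal K=\mathcal K^*$ is its positive semidefinite cone, and $\iota=I$. We write matrices as lists of blocks. The *order* of a program is the sum of its block orders.

### 4.1 Invariant spaces

For a positive definite $P\in\mathcal E$, define the quadratic map

$$\Phi_P(w):=\left(\operatorname{sym}(PxsP^{-1}),\ x_0s_0,\ y_0z_0\right)\in\mathcal E\times\Re^2,$$

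and let $e:=(I,1,1)$. It is standard [1, 3] that for each $\mu>0$ there is exactly one feasible interior point $w(\mu)$ with $\Phi_I(w(\mu))=\mu e$. It satisfies $xs=\mu I$ and is continuous in $\mu$. This curve is the *central path*. We have $w(1)=w^0$, and (5) gives $y_0=\mu$. Thus the path is weakly centered as $\mu\downarrow0$.

The *scalings* at an interior point are $P=s^{1/2}$, $P=x^{-1/2}$ and $P=W^{-1/2}$, where $W\succ0$ solves $WsW=x$. They give the two HKM directions and the Nesterov–Todd direction [3, 5, 7]. Each is computed block by block, and each makes $PxP$ commute with $P^{-1}sP^{-1}$.

**Lemma 2** *Let $w$ be feasible and interior, and suppose that $PxP$ and $P^{-1}sP^{-1}$ commute. Then the derivative $\Phi_P'(w)$ maps $\mathcal L(\mathcal A)-w$ bijectively onto $\mathcal E\times\Re^2$.*

**Proof:**

This is the usual monotonicity argument. The dimensions agree, so it suffices to consider $\Delta\in\mathcal L(\mathcal A)-w$ with $\Phi'_P(w)\Delta=0$. The second-order part of (5) gives

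$$\Delta x\bullet\Delta s+\Delta x_0\Delta s_0+\Delta y_0\Delta z_0=0. \tag{11}$$

Choose an orthonormal basis in which $PxP=\operatorname{diag}(a_i)$ and $P^{-1}sP^{-1}=\operatorname{diag}(b_i)$. In this basis, $U=P\,\Delta x\,P$ and $V=P^{-1}\Delta s\,P^{-1}$ satisfy

$$(b_i+b_j)U_{ij}+(a_i+a_j)V_{ij}=0 .$$

Hence $U_{ij}V_{ij}\le0$, with equality only if both factors vanish. The same holds for the two scalar products in (11). Since $U\bullet V=\Delta x\bullet\Delta s$, relation (11) forces $\Delta=0$. □

**Definition 4** *A* Newton method *starts at $w^0$. At an iterate $w$ it chooses a scaling $P$ and solves finitely many systems*

$$\Phi'_P(w)\Delta=r,\qquad\Delta\in\mathcal L(\mathcal A)-w .$$

*Each $r$ is a linear combination of $e$, $\Phi_P(w)$, and vectors $\Phi_P(\Delta')$ for directions $\Delta'$ found earlier. The next iterate is an interior point obtained by adding a linear combination of the directions to $w$. All choices are made by an arbitrary deterministic rule from $f$, $g$ and the iterates and directions computed so far.*

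This covers short-step, long-step and predictor-corrector methods, including second-order corrections of Mehrotra's type.

**Definition 5** *Programs with the same $f$ and $g$ are* indistinguishable *if they have the same central path $\mu\mapsto w(\mu)$, and every Newton method generates the same directions and iterates on all of them.*

We shall prove indistinguishability by counting dimensions.

**Lemma 3 (Invariance)** *Consider a family of programs with the same $f$ and $g$. Let $\mathcal M$ be an affine space containing $w^0$, and let $\mathcal T$ be a linear subspace of $\mathcal E\times\Re^2$. Suppose that*

1. *$\mathcal M\subseteq\mathcal L(\mathcal A)$ for every $\mathcal A$ in the family;*
2. *$\Phi_P(\mathcal M)\subseteq\mathcal T$ if $P=I$ or $P$ is a scaling at an interior point of $\mathcal M$;*
3. *$\dim\mathcal T=\dim\mathcal M$.*

*Then the programs are indistinguishable, and the central path and all iterates lie in $\mathcal M$.*

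**Proof:**

Let $w\in\mathcal M$ be interior, let $P$ be a scaling at $w$, and let $\Delta\in\mathcal M-w$. The two vectors

$$\Phi_P(w\pm\Delta)=\Phi_P(w)\pm\Phi'_P(w)\Delta+\Phi_P(\Delta)$$

lie in $\mathcal T$, and so does $\Phi_P(w)$. Hence $\Phi_P'(w)\Delta$ and $\Phi_P(\Delta)$ lie in $\mathcal T$. Also $e=\Phi_I(w^0)\in\mathcal T$.

By Lemma 2 and condition 3, $\Phi'_P(w)$ maps $\mathcal M-w$ bijectively onto $\mathcal T$. A Newton system with $r\in\mathcal T$ therefore has a solution in $\mathcal M-w$. By condition 1 and Lemma 2, this is the unique solution for every program in the family. Induction proves the statements about Newton methods.

Now fix one program. The set of $\mu>0$ with $w(\mu)\in\mathcal M$ contains $1$ and is closed in $(0,\infty)$. Let $\bar\mu$ belong to it. At $w(\bar\mu)$ the matrices $x$ and $s$ commute, so the preceding argument applies with $P=I$. By the inverse function theorem for $\Phi_I:\mathcal M\to\mathcal T$, the equation $\Phi_I(w)=\mu e$ has an interior solution in $\mathcal M$ for all $\mu$ near $\bar\mu$. By uniqueness, this solution is $w(\mu)$. The set is thus also open, and the whole path lies in $\mathcal M$. By condition 1, it is the central path of every other program in the family. □

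Invariant spaces of interior point methods are familiar from symmetry reduction [2]. That technique and its Jordan algebraic extension [11] preserve optimal values. The spaces below also tie entries of $x$ to entries of $s$, and they can be shared by programs with different values.

To specify $\mathcal M$, we give $x$ and $s$ as linear functions of $y_0$, $\sigma$ and some further parameters. We set $x_0=y_0+\sigma$, and define $s_0$ and $z_0$ by (3) and (4). Condition 1 then reduces to (2). Moreover, $w^0\in\mathcal M$ as soon as $x=s=I$ occurs with $y_0=1$ and $\sigma=0$, which will be evident in each case.

Condition 2 will follow from three observations about relations that hold throughout $\mathcal M$.

- **(a)** If a $2\times2$ block of $x$ is $Y$ and the same block of $s$ is $\operatorname{adj}Y$, then that block of $\Phi_P$ is $(\det Y)I$.
- **(b)** If two blocks are equal in $x$ and also equal in $s$, then they are equal in $P$, and hence in $\Phi_P$.
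- **(c)** If a $1\times1$ block is $x_0$ in $x$ and $s_0$ in $s$, then that block of $\Phi_P$ repeats the component $x_0s_0$.

The relation in (a) is satisfied by the sequence in Example 7 of [4], which was the starting point for our constructions.

### 4.2 A positive indicator

We begin with a relative of the classical $3\times3$ gap examples [12, 15].

**Example 1** Let $g=(J,1)$ and $f=(-J,1)$, so that $f\bullet g=-1$. For $\lambda\in\Re$, consider

$$p^*=\inf\{\xi-2Y_{12}\mid Y_{11}=0,\ \ \xi+\lambda Y_{12}=1+\lambda,\ \ Y\succeq0,\ \xi\ge0\}.$$

The dual affine space consists of the points $f+(lE_1+m\lambda J/2,\ m)$ with $l,m\in\Re$. Feasibility forces the off-diagonal entry to vanish on either side. This gives:

| | $\lambda\le-2$ | $-2<\lambda<-1$ | $-1\le\lambda\le0$ | $\lambda>0$ |
|---|---|---|---|---|
| $p^*$ | $\infty$ | $\infty$ | $1+\lambda$ | $1+\lambda$ |
| $d^*$ | $1+2/\lambda$ | $\infty$ | $\infty$ | $1+2/\lambda$ |

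Substitution in (2)–(4) shows that, for every $\lambda$, the central path is

$$x=(Y,\sqrt\mu),\quad s=(\operatorname{adj}Y,\sqrt\mu),\quad Y=\begin{bmatrix}\mu&\sqrt\mu-\mu\\\sqrt\mu-\mu&1+(1-\sqrt\mu)^2\end{bmatrix},$$

with $x_0=s_0=\sqrt\mu$, $y_0=\mu$ and $z_0=1$. Hence $\theta=1$. For $\lambda>0$ the gap is $3+\lambda+2/\lambda$, and $\lambda=\sqrt2$ gives equality in (7).

The feasible members of this family trace the hyperbola that bounds $\mathcal R_1$. Two more blocks let us fill the whole region.

**Theorem 2** *Let $\theta>0$. There is a family of indistinguishable programs of order 6 that contains, for each $(\alpha,\beta)\in\mathcal R_\theta$, a program with $p^*=\alpha$ and $d^*=\beta$. The central path as $\mu\downarrow0$, and every weakly centered sequence generated by a Newton method, are undecided and satisfy*

$$(f\bullet\hat x,\ g\bullet\hat s,\ \hat s_0)\to(-\theta,-\theta,\theta). \tag{12}$$

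By (12), the numbers $\alpha$ and $\beta$ here are exactly those of Theorem 1.

**Proof:**

Write $x=(Y,Y',x_3,x_4)$, with two $2\times2$ blocks and two scalars. Let $a=\sqrt{3\theta/2}$ and

$$g=(aJ,0,1,1),\qquad f=(-aJ,0,\theta,\theta).$$

Then $f\bullet g=-\theta$. Define $\rho(x):=(\sqrt2\,Y_{12},\ x_3,\ x_4,\ \sqrt2\,Y'_{12})$. For a subspace $N\subseteq\Re^4$, let

$$\mathcal A_N=\{x\mid Y_{11}=Y'_{11}=0,\ \rho(x)\in N\}.$$

Its orthogonal complement is

$$\mathcal A_N^\perp=\{x\mid Y_{22}=Y'_{22}=0,\ \rho(x)\in N^\perp\}.$$

*The invariant space.* Let $\mathcal M$ have the four parameters $y_0,\sigma,h,h'$, with

$$Y=\begin{bmatrix}y_0&a\sigma\\a\sigma&h\end{bmatrix},\qquad Y'=\begin{bmatrix}y_0&0\\0&h'\end{bmatrix},$$

$$x=(Y,Y',x_0,x_0),\qquad s=(\operatorname{adj}Y,\ \operatorname{adj}Y',\ y_0+\theta\sigma,\ y_0+\theta\sigma).$$

Then

$$u-\sigma g=\big((h-y_0)E_2,(h'-y_0)E_2,0,0\big),\qquad v-\sigma f=\big((h-y_0)E_1,(h'-y_0)E_1,0,0\big).$$

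So (2) holds for every $N$. Furthermore, $f\bullet u=g\bullet v=-\theta\sigma$, and (3) gives $s_0=y_0+\theta\sigma$. By (a) and (c), we may take

$$\mathcal T=\{((b_1I,b_2I,b_3,b_3),\ b_3,\ b_4)\mid b\in\Re^4\}.$$

Lemma 3 shows that all programs $(f,g,\mathcal A_N)$ are indistinguishable.

*The limits.* Along a weakly centered sequence in $\mathcal M$, relation (5) gives $x_0s_0\to0$. Since the sequence is bounded and $s_0=\theta x_0+(1-\theta)y_0$, both $x_0$ and $s_0$ tend to zero. Also $\hat s_0=\theta+t$, while $f\bullet\hat x$ and $g\bullet\hat s$ equal $-\theta+O(t)$. This proves (12).

*The optimal values.* Let $\xi,\zeta\in\Re^2$ satisfy

$$(\xi_1-1)(\zeta_1-\theta)+(\xi_2-1)(\zeta_2-\theta)=3\theta. \tag{13}$$

Then the nonzero vectors

$$\ell=(-\sqrt{3\theta},\ \xi_1-1,\ \xi_2-1),\qquad\ell'=(\sqrt{3\theta},\ \zeta_1-\theta,\ \zeta_2-\theta)$$

are orthogonal. Choose a unit vector $\eta\in\Re^3$ orthogonal to both, and let

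$$N=\operatorname{span}\{(\ell,0),(\eta,1)\},\qquad\text{so that}\qquad N^\perp=\operatorname{span}\{(\ell',0),(\eta,-1)\}.$$

A primal feasible $x$ has $Y_{11}=Y'_{11}=0$, and hence $Y_{12}=Y'_{12}=0$. The only point of $\rho(g)+N$ whose first and last coordinates vanish is $(0,\xi_1,\xi_2,0)$. Thus (P) is feasible if and only if $\xi\ge0$, and then $p^*=\theta(\xi_1+\xi_2)$. In the same way, (D) is feasible if and only if $\zeta\ge0$, and then $d^*=\zeta_1+\zeta_2$.

It remains to choose $\xi$ and $\zeta$. If $\alpha$ and $\beta$ are finite, the definition of $\mathcal R_\theta$ gives $\alpha>0$ and

$$0<k:=\theta(\theta+\alpha+\beta)/\alpha\le\beta .$$

The following choices satisfy (13) and give $(p^*,d^*)=(\alpha,\beta)$.

| $\alpha$ | $\beta$ | $\xi$ | $\zeta$ |
|---|---|---|---|
| finite | finite | $(\alpha/\theta,\,0)$ | $(k,\,\beta-k)$ |
| finite | $\infty$ | $(\alpha/\theta,\,0)$ | $(\theta,\,-2\theta)$ |
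| $\infty$ | finite | $(1,\,-2)$ | $(\beta,\,0)$ |
| $\infty$ | $\infty$ | $(-1,\,0)$ | $(\theta,\,-2\theta)$ |

□

### 4.3 A vanishing indicator

When $\theta=0$, the constraint violations and the apparent duality gap all tend to zero, so the method seems to succeed. We now show that the errors in the two limiting objective values can nevertheless be prescribed at will, without changing a single iterate.

**Theorem 3** *There is a family of indistinguishable programs of order 16, with $f\bullet g=0$, in which $(p^*,d^*)$ takes every value in $[0,\infty]^2$. There is also such a family of order 8 in which $d^*=0$ and $p^*$ takes every value in $[0,\infty]$. In both families, the central path as $\mu\downarrow0$, and every weakly centered sequence generated by a Newton method, are undecided and satisfy*

$$(f\bullet\hat x,\ g\bullet\hat s,\ \hat s_0)\to(0,0,0).$$

**Proof:**

We start with order 8. Write $x=(Z^0,Z^1,Y^0,Y^1)$, with $2\times2$ blocks, and let

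$$g=(J,J,0,E_1),\qquad f=(0,0,0,E_2).$$

For a symmetric $2\times2$ matrix $\Lambda$, let (P) be

$$\begin{array}{ll}\inf&Y^1_{22}\\ \text{s.t.}&Y^j_{11}=j,\quad Z^j_{11}=Y^j_{12}\qquad(j=0,1)\\&Z^0_{12}+Z^1_{12}=2\\&\Lambda\bullet(Z^1-Z^0)=0\\&x\succeq0 .\end{array}$$

The point $g$ satisfies these equations, and $\mathcal A_\Lambda$ is the solution space of their homogeneous version. Thus $\mathcal A_\Lambda^\perp$ consists of the points

$$\left(m_0E_1+qJ-k\Lambda,\ \ m_1E_1+qJ+k\Lambda,\ \ l_0E_1-\tfrac{m_0}2J,\ \ l_1E_1-\tfrac{m_1}2J\right) \tag{14}$$

with real coefficients $m_0,m_1,q,k,l_0,l_1$.

*The optimal values.* Let $s\succeq0$ be the sum of $f$ and a point (14). Its first two blocks add up to $(m_0+m_1)E_1+2qJ\succeq0$, so $q=0$. Hence $g\bullet s=4q+l_1=l_1\ge0$. Since $s=f$ is feasible, $d^*=0$ for every $\Lambda$.

In (P), semidefiniteness gives successively

$$Y^0_{12}=0,\qquad Z^0_{11}=0,\qquad Z^0_{12}=0,\qquad Z^1_{12}=2 .$$

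It follows that $b:=Z^1_{11}=Y^1_{12}$ is positive, and that $Y^1_{22}\ge b^2$. Conversely, for every $b>0$ the point

$$Z^0=Y^0=0,\qquad Z^1=\begin{bmatrix}b&2\\2&4/b\end{bmatrix},\qquad Y^1=\begin{bmatrix}1&b\\b&b^2\end{bmatrix}$$

satisfies all constraints, except possibly the one with $\Lambda$. For $\Lambda=4E_1-\lambda J$, that constraint reduces to $b=\lambda$. Therefore:

- for $\Lambda=0$, we have $p^*=0$, and this value is not attained;
- for $\Lambda=4E_1-\lambda J$ with $\lambda>0$, we have $p^*=\lambda^2$;
- for $\Lambda=4E_1$, we have $p^*=\infty$.

*The invariant space.* Let $\mathcal M$ have the seven parameters $y_0,\sigma,a,r,q,h_0,h_1$, with

$$Z=\begin{bmatrix}y_0+a&\sigma\\\sigma&r\end{bmatrix},\qquad V=\begin{bmatrix}y_0+2a&q\\q&y_0\end{bmatrix},\qquad Y^j=\begin{bmatrix}y_0+j\sigma&a\\a&h_j\end{bmatrix},$$

$$x=(Z,Z,Y^0,Y^1),\qquad s=(V,V,\operatorname{adj}Y^0,\operatorname{adj}Y^1). \tag{15}$$

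The first two blocks of $u-\sigma g$ both equal $aE_1+(r-y_0)E_2$, and the last two are $aJ+(h_j-y_0)E_2$. So $u-\sigma g\in\mathcal A_\Lambda$. Next, $v-\sigma f$ is the point (14) with $m_0=m_1=2a$, $k=0$ and $l_j=h_j-y_0$. Hence (2) holds for every $\Lambda$.

By (a) and (b), we may take

$$\mathcal T=\{((B,B,b_1I,b_2I),\ b_3,\ b_4)\mid B=B^{\mathrm T}\in\Re^{2\times2},\ b\in\Re^4\},$$

which has dimension seven. By Lemma 3, the programs are indistinguishable.

*Order 16.* On $\mathcal E\times\mathcal E$, take the programs

$$\big((f,g),\ (g,f),\ \mathcal A_\Lambda\times\mathcal A_{\Lambda'}^\perp\big).$$

Each is the direct sum of one program above and the dual of another. Its two optimal values are the primal values belonging to $\Lambda$ and to $\Lambda'$, so they range over $[0,\infty]^2$.

For the invariant space, take two pairs $(x^1,s^1)$ and $(x^2,s^2)$ of the form (15), with common $y_0$ and $\sigma$ and otherwise independent parameters. Set $x=(x^1,s^2)$ and $s=(s^1,x^2)$. Relation (2) holds in each summand. This $\mathcal M$ has dimension $2+5+5$, and (a) and (b) supply a space $\mathcal T$ of the same dimension. So Lemma 3 applies again.

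*The limits.* In either family, consider a weakly centered sequence in $\mathcal M$. Its limits do not depend on the member of the family. We may therefore use the member with $\Lambda=0$ (and $\Lambda'=0$). This program is feasible, has $\Gamma=0$, and has no primal optimal solution.

Let $w$ be a cluster point of the sequence, so that $y_0=0$. If $x_0>0$, then (2) and (5) make $(x,s)/x_0$ a feasible pair with zero inner product. Such a pair is optimal, which is impossible.

Hence $x_0=0$, $x\in\mathcal A\cap\mathcal K$ and $s\in\mathcal A^\perp\cap\mathcal K$. For feasible solutions $x'$ and $s'$, relation (3) now gives

$$-s_0=f\bullet x+g\bullet s=s'\bullet x+x'\bullet s\ge0 ,$$

so $s_0=0$. The bounded sequence is therefore undecided.

By Theorem 1 with $\gamma=0$, the triple $(f\bullet\hat x,g\bullet\hat s,\hat s_0)$ is bounded, and each signature has $\theta=\alpha=\beta=0$. Since $p^*=d^*=0$, the only signature is $(0,0,0)$. □

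**Corollary 1** *Choose any two of the following classes of semidefinite programs: feasible with zero gap, feasible with positive gap, weakly infeasible. No rule separates these two classes on the basis of $f$, $g$, the entire central path, and the directions and iterates of all Newton methods. This holds already for programs with four $2\times2$ blocks.*

**Proof:**

The members of the order 8 family with $p^*=0$, $1$ and $\infty$ belong to the three classes respectively, and they give the rule the same input. □

### 4.4 Constraints and penalties

The blocks $Y^0$ and $Y^1$ of the last proof can be attached to any program. Feasibility forces the off-diagonal entry of $Y^0$ to vanish, whereas that of $Y^1$ only incurs a quadratic cost. The iterates treat the two entries alike.

**Theorem 4** *Let $C,A_1,\dots,A_m$ be symmetric matrices of order $n$, and suppose that the equations $A_i\bullet Z=b_i$ have a symmetric solution. There are indistinguishable programs of order $n+4m$, one for each $H\subseteq\{1,\dots,m\}$, with primal values*

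$$p^*_H=\inf\Big\{C\bullet Z+\sum_{i\notin H}(A_i\bullet Z-b_i)^2\ \Big|\ Z\succeq0,\ \ A_i\bullet Z=b_i\ \ (i\in H)\Big\}.$$

**Proof:**

Let $G$ solve the equations. The variable $x$ consists of $Z$ and of $2\times2$ blocks $Y^{ji}$, for $j=0,1$ and $i=1,\dots,m$. The corresponding blocks of $g$ are $G$ and $jE_1$, and those of $f$ are $C$ and $jE_2$. Define $g+\mathcal A_H$ by

$$Y^{ji}_{11}=j,\qquad A_i\bullet Z-Y^{0i}_{12}-Y^{1i}_{12}=b_i\qquad\text{for all }i,j,$$

$$Y^{0i}_{12}=Y^{1i}_{12}\qquad\text{for }i\in H.$$

Semidefiniteness forces $Y^{0i}_{12}=0$. Hence $Y^{1i}_{12}=A_i\bullet Z-b_i$, and this residual must vanish for $i\in H$. Its square is the least possible value of $Y^{1i}_{22}$. This proves the formula for $p^*_H$.

Let $\mathcal M$ have the parameters $y_0$, $\sigma$, $h_{ji}$ and a symmetric matrix $D$ of order $n$. With $a_i:=A_i\bullet D/2$, the blocks of $x$ are

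$$Z=y_0I+\sigma G+D,\qquad Y^{ji}=\begin{bmatrix}y_0+j\sigma&a_i\\a_i&h_{ji}\end{bmatrix}.$$

The blocks of $s$ are $y_0I+\sigma C+2\sum_ia_iA_i$ and $\operatorname{adj}Y^{ji}$.

Direct substitution gives $u-\sigma g\in\mathcal A_H$. The point $v-\sigma f$ is a combination of the constraint matrices, with coefficient $2a_i$ for the equation containing $A_i$ and coefficient $h_{ji}-y_0$ for the equation $Y^{ji}_{11}=j$. Hence (2) holds for every $H$.

Let $\mathcal T$ consist of the points whose $2m$ added blocks are multiples of $I$. By (a), it contains $\Phi_P(\mathcal M)$. Both spaces have dimension $n(n+1)/2+2m+2$, so Lemma 3 applies. □

For example, take $C=0$ and any weakly infeasible system $A_i\bullet Z=b_i$, $Z\succeq0$. The member with $H=\{1,\dots,m\}$ is infeasible. The member with $H=\emptyset$ has $p^*=0$, and the dual solution $s=f$ shows that its gap is zero. Thus every weakly infeasible system yields an infeasible program that is indistinguishable from a feasible one without a gap.

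## 5 Concluding Remarks

The table summarizes what an undecided central path says about the program, with $\alpha$ and $\beta$ as in Theorem 1.

| | signature with $\theta=0$ | signature with $\theta>0$ |
|---|---|---|
| zero gap | $\alpha=\beta=0$ | impossible |
| positive gap | any finite $\alpha,\beta\ge0$, not both zero | any finite $\alpha,\beta\ge0$ with $\alpha\beta\ge\theta(\theta+\alpha+\beta)$ |
| weakly infeasible | any $\alpha,\beta\ge0$, at least one infinite | any $\alpha,\beta\ge0$, at least one infinite |

Theorem 1 excludes everything else. For each fixed $\theta$, Theorem 2 or 3 realizes the whole column on a single central path. If there is no signature, the program is weakly infeasible by Theorem 1, so no ambiguity among the three cases remains.

The impossibility results concern the standard embedding, started at the identity, in exact arithmetic. They do not apply to procedures that use the subspace $\mathcal A$ in other ways, such as the repeated embeddings of [10], or that restart from other points. They show that some such additional step is necessary: no refinement of the indicator, and no increase in working precision, makes the trajectory of this one embedding sufficient.

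## References

[1] de Klerk, E., Roos, C. and Terlaky, T., "Infeasible-start semidefinite programming algorithms via self-dual embeddings," *Fields Institute Communications* 18 (1998) 215-236.

[2] Kanno, Y., Ohsaki, M., Murota, K. and Katoh, N., "Group symmetry in interior-point methods for semidefinite program," *Optimization and Engineering* 2 (2001) 293-320.

[3] Kojima, M., Shindoh, S. and Hara, S., "Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices," *SIAM Journal on Optimization* 7 (1997) 86-125.

[4] Luo, Z.-Q., Sturm, J.F. and Zhang, S., "Duality and self-duality for conic convex programming," Report, Econometric Institute, Erasmus University Rotterdam, 1996.

[5] Monteiro, R.D.C. and Zhang, Y., "A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming," *Mathematical Programming* 81 (1998) 281-299.

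[6] Nesterov, Y. and Nemirovskii, A., *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[7] Nesterov, Y. and Todd, M.J., "Primal-dual interior-point methods for self-scaled cones," *SIAM Journal on Optimization* 8 (1998) 324-364.

[8] Pataki, G., "On positive duality gaps in semidefinite programming," arXiv:1812.11796.

[9] Pataki, G. and Touzov, A., "An echelon form of weakly infeasible semidefinite programs and bad projections of the psd cone," arXiv:2110.11437.

[10] Permenter, F., Friberg, H.A. and Andersen, E.D., "Solving conic optimization problems via self-dual embedding and facial reduction: a unified approach," *SIAM Journal on Optimization* 27 (2017) 1257-1282.

[11] Permenter, F. and Parrilo, P.A., "Dimension reduction for semidefinite programs via Jordan algebras," arXiv:1608.02090.

[12] Ramana, M.V., "An exact duality theory for semidefinite programming and its complexity implications," *Mathematical Programming* 77 (1997) 129-162.

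[13] Tsuchiya, T., Lourenço, B.F., Muramatsu, M. and Okuno, T., "A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms," arXiv:1912.09696.

[14] Tsuchiya, T., Lourenço, B.F., Muramatsu, M. and Okuno, T., "Closing duality gaps of SDPs through perturbation," arXiv:2304.04433.

[15] Vandenberghe, L. and Boyd, S., "Semidefinite programming," *SIAM Review* 38 (1996) 49-95.

[16] Ye, Y., Todd, M.J. and Mizuno, S., "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," *Mathematics of Operations Research* 19 (1994) 53-67.
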